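\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\otilde}{\widetilde{O}}
\newcommand{\norm}[1]{\|#1\|_\infty}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

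\title{\huge Solving Stochastic Stopping and Timing Games\\ in Nearly Linear Time at Every Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that discounted zero-sum stochastic games in which the players control when an arbitrary Markov chain moves, waits or stops can be solved in nearly linear time. The dependence on the horizon $(1-\gamma)^{-1}$ and on the accuracy is polylogarithmic. The class contains optimal stopping and Dynkin games, and no reversibility or mixing is assumed. If only one player is restricted in this way, the game reduces to polylogarithmically many Markov decision processes (MDPs) with essentially the same size, discount factor and accuracy. Bounds on the time and sample complexity of MDPs therefore carry over as black boxes. For general games, we replace the horizon in the running time of value iteration by the expected number of moves that redirect the chain. The same algorithm solves linear complementarity problems with M-matrices and H-matrices, symmetric or not, by polylogarithmically many linear system solves. The main idea is to approximate the local optimality conditions with small error in their argument rather than in their value, since such errors do not accumulate over the horizon.
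\end{abstract}

\section{Introduction}

This paper concerns the time needed to solve discounted turn-based two-player zero-sum stochastic games \cite{shapley}. These games extend Markov decision processes (MDPs) by adding an opponent. Sidford, Wang, Yang and Ye \cite{swyy} asked whether algorithms for games can match those for MDPs. They showed that the sample complexities agree for accuracies $\epsilon<1$ by adapting one particular MDP algorithm, and they raised the prospect of transferring MDP results to games more generally.

The two standard routes to such a transfer both pay for the horizon $\beta:=(1-\gamma)^{-1}$. Value iteration needs $\Omega(\beta)$ sweeps. Strategy iteration calls an MDP solver as a black box, but its known bounds on the number of calls also grow linearly in $\beta$ \cite{hmz}. Games were recently shown to be solvable in polynomial time \cite{openai,fearnley}, with a polynomial of very high degree.

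When nobody has a choice, the horizon costs almost nothing: a Markov chain can be evaluated in nearly linear time with polylogarithmic dependence on $\beta$ \cite{ckk,ajss}. To our knowledge, no such bound was known for general chains even when a single player has just the option to stop. This leads to the following question.

\emph{Which decisions can be added to a Markov chain, and which opponents to an MDP, at only polylogarithmic cost?}

We prove that all decisions about \emph{timing} have this property. At every state a player may choose among any number of rewards, stopping probabilities and waiting probabilities. The only restriction is that the choice does not affect where the chain goes when it does move. We also bound the cost of moves that violate this restriction. We do not improve the worst-case running time for unrestricted games.

\subsection{The Model}

A game is a tuple $\cG=(\cS_{\min},\cS_{\max},\cA,P,r,\gamma)$ with states $\cS=\cS_{\min}\cup\cS_{\max}$. The owner of the current state $s$ picks an action $a\in\cA$, the min-player pays $r(s,a)$ to the max-player, and the next state is drawn from $P(\cdot|s,a)$. A row of $P$ may have total mass $|P(\cdot|s,a)|<1$, and the missing mass ends the game. We define the \emph{exit rate} and the \emph{exit payoff} by
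\[
\tau(s,a):=1-\gamma|P(\cdot|s,a)|,\qquad b(s,a):=r(s,a)/\tau(s,a),
\]
and we assume $b(s,a)\in[0,\beta]$. For a row of mass one, this is the usual condition $r(s,a)\in[0,1]$.

Any row can be brought to the usual form. Add two absorbing states with rewards $1$ and $0$, give the action the reward $b(s,a)/\beta$, and send a fraction $b(s,a)/\beta$ of the missing mass to the first absorbing state and the rest to the second. We assume $\gamma\ge1/2$, since a smaller discount factor can be absorbed into the rows. An MDP is a game with $\cS_{\min}=\emptyset$.

A strategy $\sigma=(\pi_{\min},\pi_{\max})$ assigns an action to each state, and $v^\sigma\in\RR^{\cS}$ is its expected discounted reward. We write $v^{\pi_{\min}}$ and $v^{\pi_{\max}}$ for the values of the two halves against best responses. The value $v^*$ of the game satisfies $v^{\pi_{\max}}\le v^*\le v^{\pi_{\min}}$. We call $\sigma$ \emph{$\epsilon$-optimal} if $v^{\pi_{\min}}\le v^{\pi_{\max}}+\epsilon\one$. To \emph{solve to accuracy $\epsilon$} is to return an $\epsilon$-optimal strategy and a vector $v$ with $\norm{v-v^*}\le\epsilon$.

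\begin{definition}[Timing State]
A state $s$ is a \emph{timing state} if there is a probability distribution $p_s$ on $\cS$ such that
\begin{equation}\label{eq:timing}
P(\cdot|s,a)=c(s,a)\,p_s+h(s,a)\,e_s\qquad\text{for all }a\in\cA,
\end{equation}
where $c(s,a),h(s,a)\ge0$ and $e_s$ is the point mass at $s$. A \emph{timing game} is a game in which every state is a timing state.
\end{definition}

The distributions $p_s$ are arbitrary. Timing games include optimal stopping, control of holding times, and Dynkin's stopping games \cite{dynkin}, which model options that both parties can terminate \cite{kifer}. Games in which only $\cS_{\min}$ consists of timing states include all games between a controller and a stopper. We write $N$ for $|\cS||\cA|$ plus the number of nonzero entries used to describe the transitions, counting each $p_s$ once.

\subsection{Our Results}

Throughout, $\epsilon\in(0,\beta]$ and $L:=\log(4\beta^2/\epsilon)$.

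\begin{theorem}[Main Theorem]\label{thm:main}
A timing game can be solved to accuracy $\epsilon$, with high probability, in time $\otilde(N)$. The algorithm solves $O(L^2)$ linear systems.
\end{theorem}

The number of linear systems does not depend on the number of states. The theorem is a special case of a reduction in which the max-player is unrestricted.

\begin{theorem}[Reduction to MDPs]\label{thm:reduction}
Suppose every state in $\cS_{\min}$ is a timing state. Then the game can be solved to accuracy $\epsilon$ by solving $O(L^2)$ MDPs to accuracy $\Omega(\epsilon/L^2)$ and performing $O(|\cS||\cA|L^3)$ further deterministic operations.

Each MDP has discount factor $\gamma$ and, apart from two absorbing states, the states of the game. At a timing state it has one action, whose row is a known multiple of $p_s$. At every other state it has the actions and rows of the game.
\end{theorem}

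The reduction reads $c$, $h$, $r$ and the row masses, but it never inspects the distributions themselves. It also loses only logarithmic factors in accuracy. Hence it transfers sample complexity as well as running time. For timing games this gives the rate of \cite{swyy} over the whole range of accuracies.

\begin{corollary}\label{cor:samples}
Suppose that $c,h,r$ are known in a timing game and each $p_s$ can be sampled in unit time. For every $\epsilon\in(0,\beta]$, the game can be solved to accuracy $\epsilon$, with high probability, using $Z=\otilde(|\cS|\beta^3\epsilon^{-2})$ samples and $\otilde(Z+|\cS||\cA|)$ time.
\end{corollary}

Now consider an arbitrary game. Fix a set $\cU$ with $\cS_{\min}\subseteq\cU\subseteq\cS$, and suppose that the rows at states $s\in\cU$ are given in the form
\begin{equation}\label{eq:steer}
P(\cdot|s,a)=c(s,a)\,p_s+h(s,a)\,e_s+J(\cdot|s,a),\qquad c,h,J\ge0.
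\end{equation}
Set $J=0$ outside $\cU$. Such a decomposition always exists. Define its \emph{steering number} by
\[
\kappa:=\max_{\sigma,\,s}\ \EE^{\sigma}\Big[\sum_{t\ge0}\gamma^{t+1}\big|J(\cdot|s^t,\sigma(s^t))\big|\ \Big|\ s^0=s\Big]\ \le\ \beta-1,
\]
and let $k$ be the number of states that receive mass from $J$.

\begin{theorem}[General Games]\label{thm:general}
Let $X=\min\{1+\kappa,\ \poly(1+k)\}$. The game can be solved to accuracy $\epsilon$ by solving $\otilde(X)$ MDPs to accuracy $\epsilon/\poly(\beta,L)$. If $\cU=\cS$, it can be solved with high probability in time $\otilde(XN)$.
\end{theorem}

Up to logarithmic factors, the last bound is never worse than the $\otilde(\beta N)$ of value iteration. It is nearly linear when the players can redirect the chain only a few times, or only to a few restart states.

Our last result concerns the linear complementarity problem (LCP) with box constraints. Given $M$, $q$ and possibly infinite bounds $l\le0\le u$, the task is to find $x^*$ with
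\[
x^*=\clip_{[l,u]}(x^*-Mx^*-q).
\]
The standard LCP is the case $l=0$, $u=\infty$. A matrix $M$ with unit diagonal is an \emph{H-matrix} if $\langle M\rangle:=I-|I-M|$ has a nonnegative inverse. After row scaling, this covers all nonsingular M-matrices and all strictly diagonally dominant matrices with positive diagonal.

\begin{theorem}[Linear Complementarity]\label{thm:lcp}
Let $M$ be an H-matrix with unit diagonal. Suppose $K\ge\norm{\langle M\rangle^{-1}}$ is given, $\norm{q}\le1$ and $\epsilon\le1$. Then $x^*$ is unique, and it can be approximated to $\ell_\infty$ error $\epsilon$, with high probability, in time $\otilde(\nnz(M))$. The algorithm solves one linear system in $\langle M\rangle$ and $O(\log^2(2K/\epsilon))$ systems in matrices $M+E$ with $E\ge0$ diagonal.
\end{theorem}

If $M$ is symmetric and diagonally dominant, so are all these systems. The solver of \cite{ps} then gives nearly linear work and polylogarithmic depth.

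\subsection{Notations and Preliminaries}

\paragraph{Notation:} Inequalities between vectors are entrywise, as are absolute values of matrices. Time counts arithmetic operations. The notation $\otilde(\cdot)$ hides factors polylogarithmic in the input size, $\beta$, $K$, $1/\epsilon$ and the inverse failure probability.

\paragraph{Bellman Operator:} For $x\in\RR^{\cS}$ let $Q_x(s,a):=r(s,a)+\gamma P(\cdot|s,a)^\top x$. The operator $\cT[x](s)$ takes the minimum or maximum of $Q_x(s,\cdot)$ according to the owner of $s$. It is a monotone $\gamma$-contraction with fixed point $v^*$. Monotonicity and contraction persist when one player's strategy is fixed, which gives the following standard fact.

\begin{fact}\label{fact:super}
If $Q_x(s,a)\le x(s)$ for all actions of the max-player and all actions used by $\pi_{\min}$, then $v^{\pi_{\min}}\le x$. In particular, $\cT[x]\le x$ implies $v^*\le x$. The same holds with the players exchanged and the inequalities reversed.
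\end{fact}

\paragraph{Cited Results:} We use three further results. The second is needed only for Corollary~\ref{cor:samples}, and the third only for the bound in terms of $k$ in Theorem~\ref{thm:general}.

\begin{fact}[{\cite[Theorem 2]{ajss}}, with the solver of \cite{ckk}]\label{fact:solver}
Let $B\in\RR^{n\times n}$, and suppose $I-|B|$ has a nonnegative inverse of $\infty$-norm at most $K$. Given $y$ and $\zeta\in(0,1)$, one can find $x$ with $\norm{(I-B)x-y}\le\zeta\norm{y}$, with high probability, in time $(n+\nnz(B))\cdot\poly\log(nK/\zeta)$.
\end{fact}

The cited theorem treats $B\ge0$. For $B=B^+-B^-$, apply it to $\left(\begin{smallmatrix}B^+&B^-\\B^-&B^+\end{smallmatrix}\right)$ with right-hand side $(y,-y)$, and take half the difference of the two blocks of the solution.

\begin{fact}[\cite{li}]\label{fact:eval}
Fix a policy in an MDP with stochastic rows and rewards in $[0,1]$, and let $\epsilon\in(0,\beta]$. With $\otilde(\beta^3\epsilon^{-2})$ independent samples per state, the value of the policy in the empirical model is, with high probability, within $\epsilon$ of its true value at every state.
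\end{fact}

\begin{fact}[\cite{openai}; see {\cite[Theorem 4.1]{fearnley}}]\label{fact:contraction}
Given query access to an $\ell_\infty$ contraction $g$ of $[0,1]^k$ with factor $\gamma$, one can find $x$ with $\norm{g(x)-x}\le\zeta$ using time and queries polynomial in $k$, $\log\beta$ and $\log(1/\zeta)$.
\end{fact}

\subsection{Previous Work}

For MDPs, the running time of value iteration has been improved by variance reduction, for example to $\otilde(N+|\cS||\cA|\beta^2)$ \cite{jksw}. Further trade-offs appear in \cite{jksw2}. Interior point methods avoid polynomial dependence on $\beta$ and run in time $\otilde(|\cS|^2|\cA|+|\cS|^{2.5})$ \cite{vdb}, which is far from linear on sparse instances. For games, \cite{hmz} analyzes strategy iteration, and \cite{swyy} obtains $\otilde(|\cS||\cA|\beta^3\epsilon^{-2})$ samples and time for $\epsilon<1$.

Optimal stopping is an LCP with an M-matrix. In dimension $n$, classical pivoting methods solve such problems, and those with H-matrices, in at most $n$ rounds \cite{chandra,pc}. The two results closest to ours both require symmetry. Chen, Peng and Wang \cite{cpw} solve the obstacle problem for undirected graph Laplacians in nearly linear time by recursive combinatorial preconditioning. Vladu \cite{vladu} shows that $\otilde(n^{1/3})$ interior point iterations suffice for symmetric M-matrices. Theorem~\ref{thm:lcp} drops symmetry and lowers the number of iterations to polylogarithmic. For recent work on Newton methods for LCPs, see also \cite{mvv}.

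Our ingredients have precedents. Smoothing a complementarity condition by convolution is due to Chen and Mangasarian \cite{cm}. Burke and Xu \cite{bx} bound the iterations of a smoothing path-following method by a polynomial in a condition number. Newton's method for functions whose derivatives are multiplicatively stable was analyzed by Bach \cite{bach}, and was used in the $\ell_\infty$ geometry for matrix scaling in \cite{cmtv,alow}. Lemma~\ref{lem:compare} is a form of the classical maximum principle. Our contribution is a combination of these ideas in which the smoothing error and the region of convergence differ only by a logarithmic factor.

\section{Technique Overview}

\paragraph{Policy Iteration:} Consider a directed path that ends at a state of value $\beta$. At every other state the max-player can move forward without reward or stop and collect $\beta/4$. Started from the policy that always stops, policy iteration changes one state per round and takes $\Omega(\min\{|\cS|,\beta\})$ rounds. A fast linear solver alone is therefore not enough. Replacing each maximum by a soft maximum at temperature $\mu$ makes Newton's method stable within distance about $\mu$. However, it can introduce an error of order $\mu$ at every step of the play, and hence of order $\beta\mu$ in the value.

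\paragraph{Isolating the Decisions:} At a timing state, the Bellman equation can be rearranged as
\[
\big(v(s)-p_s^\top v\big)+\phi_s(v(s))=0,
\]
where $\phi_s$ is an increasing function of one variable. The first term contains the chain and no decisions. The second contains the decisions and no reference to other states. The function $\phi_s$ is convex for the min-player and concave for the max-player. The convergence proof uses only that it is increasing, so it treats both players at once.

\paragraph{Horizontal Errors Do Not Accumulate:} Suppose each $\phi_s$ is replaced by a function whose graph lies within \emph{horizontal} distance $\delta$ of the original. By the maximum principle, the solution moves by at most $\delta$. No factor of $\beta$ appears.

\paragraph{Smoothing with Geometric Weights:} We average translates of $\phi_s$ by multiples of $\mu$, with geometrically decaying weights. The slope of the average changes by only a small constant factor over distance $O(\mu)$, even if the slope of $\phi_s$ jumps by many orders of magnitude. A chord is therefore a good horizontal approximation on that scale. Only $O(L)$ translates are needed, so smoothing moves the solution by $O(L\mu)$. We can then shrink $\mu$ by a factor $1-\Omega(1/L)$ per linear solve, and $O(L^2)$ solves suffice.

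\paragraph{Limits of the Approach:} A monotone Boolean circuit of depth $d$ can be evaluated by a game with $\beta=O(d)$. So polylogarithmically many linear solves, separated by efficient parallel computation, cannot solve all games unless $\mathsf{P}=\mathsf{NC}$.

\section{Time Complexity of Timing Games}

We state the algorithm for an abstract equation $\cF(x)+\phi(x)=0$ that covers both games and LCPs.

\begin{definition}
A continuous map $\cF:\RR^n\to\RR^n$ is \emph{accretive} if
\[
(\cF(x)_i-\cF(y)_i)(x_i-y_i)\ge0\qquad\text{whenever }|x_i-y_i|=\norm{x-y}.
\]
A map $f:\RR^n\to\RR^n$ is \emph{diagonal} if $f(x)_i=f_i(x_i)$, where each $f_i$ is an increasing bijection of $\RR$. A vector $x$ is a \emph{$\delta$-solution} of $(\cF,f)$ if
\[
f(x-\delta\one)\le-\cF(x)\le f(x+\delta\one).
\]
\end{definition}

By Lemma~\ref{lem:compare} below, $\cF+f$ has a unique zero, which we denote by $z[\cF,f]$. Algorithm~\ref{alg} takes an accretive $\cF$ and a diagonal $\phi$ whose difference quotients lie in $[\lambda,\Lambda]$, where $\lambda>0$. It also takes a number $R$ such that $0$ is an $R$-solution of $(\cF,\phi)$. It accesses $\cF$ through the vector $\cF(0)$ and through an oracle that approximates $z[\cF,\ell]$ for \emph{affine} diagonal maps $\ell$.

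\begin{algorithm}[htb]
\caption{Smoothed chord iteration}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\cF,\phi,\lambda,\Lambda,R$ as above, and an accuracy $\xi\in(0,R]$.
\State \textbf{INITIALIZATION:}
\State $\theta\gets1/250$, \ $m\gets\lceil251\ln(250\Lambda/\lambda)\rceil$, \ $W\gets2m+1$.
\State Let $w_j\propto(1+\theta)^{-|j|}$ for integers $|j|\le m$, with $\sum_jw_j=1$.
\State\label{line:offset} For each $i$, choose an integer $o_i\in[-m-1,m]$ with
\Statex \qquad $\sum_jw_j\,\phi_i\big((j+o_i)R\big)\ \le\ -\cF(0)_i\ \le\ \sum_jw_j\,\phi_i\big((j+o_i+1)R\big)$.
\State For $\mu\ge0$, define the diagonal map $\psi_\mu$ by $\psi_{\mu,i}(y):=\sum_jw_j\,\phi_i\big(y+(j+o_i)\mu\big)$.
\State Let $\mu_t:=R\,\big(\tfrac{W}{W+1}\big)^t$, and let $T$ be the first $t$ with $\mu_t\le\xi/(W+10)$.
\State $v^{(0)}\gets0$.
\State \textbf{REPEAT:}
\For{$t=0$ to $T$}
\State For each $i$, let $\ell_{t,i}$ be the affine function that agrees with $\psi_{\mu_t,i}$ at $v^{(t)}_i$ and $v^{(t)}_i+\mu_t$.
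\State Call the oracle to obtain $v^{(t+1)}$ with $\norm{v^{(t+1)}-z[\cF,\ell_t]}\le\mu_t$.
\EndFor
\State \textbf{return} $v^{(T)}$.
\end{algorithmic}
\end{algorithm}

The offsets in Line~\ref{line:offset} exist. The sum $\sum_jw_j\phi_i((j+o)R)$ increases with $o$, is at most $\phi_i(-R)\le-\cF(0)_i$ at $o=-m-1$, and is at least $\phi_i(R)\ge-\cF(0)_i$ at $o=m+1$. Their only purpose is to make $0$ a valid starting point.

\begin{proposition}\label{prop:main}
Algorithm~\ref{alg} makes $O(W\log(WR/\xi))$ oracle calls, each with accuracy $\mu_t\in[\xi/(2W+20),R]$. Moreover:
\begin{enumerate}
\item $\norm{v^{(T)}-z[\cF,\phi]}\le\xi$;
\item if $\cF'$ is accretive and $\norm{z[\cF',\ell_T]-z[\cF,\ell_T]}\le\mu_T$, then $\norm{v^{(T)}-z[\cF',\phi]}\le\xi$;
\item $\norm{v^{(t)}}\le(W+6)R$ for all $t\le T$.
\end{enumerate}
\end{proposition}

\paragraph{Proof Sketch of Theorem~\ref{thm:main}:} The algorithm keeps $v^{(t)}$ within $5\mu_t$ of $z[\cF,\psi_{\mu_t}]$. One oracle call reduces this distance to $3\mu_t$, and lowering $\mu_t$ moves the target by at most $\mu_{t+1}$. For a game, each oracle call is an MDP, and item 3 bounds its rewards. Item 1 gives the value and the min-player's strategy. Item 2, applied to the policy returned by the last call, gives the max-player's strategy. In a timing game each MDP has one action per state, so it is a linear system covered by Fact~\ref{fact:solver}.

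\section{Proof of Main Results}

We first prove Proposition~\ref{prop:main}, and then apply it to games and to LCPs.

\subsection{Small Horizontal Error Implies a Good Solution}

\begin{lemma}\label{lem:compare}
Let $\cF$ be accretive and $f$ diagonal. Then $\cF+f$ has a unique zero $z[\cF,f]$, and every $\delta$-solution $x$ of $(\cF,f)$ satisfies $\norm{x-z[\cF,f]}\le\delta$.
\end{lemma}

\begin{proof}
Let $x$ be a $\delta$-solution. If $\delta=0$, then $x$ is a zero. Otherwise consider the cube $\{y:\norm{y-x}\le\delta\}$. On its face $y_i=x_i+\delta$, coordinate $i$ attains $\norm{y-x}$, so
\[
\cF(y)_i+f_i(y_i)\ge\cF(x)_i+f_i(x_i+\delta)\ge0.
\]
On the opposite face, the same quantity is at most $0$. By the Poincar\'e--Miranda theorem, the cube contains a zero. Since each $f_i$ is onto, every vector is a $\delta$-solution for some $\delta$, so a zero always exists.

Suppose $z\ne z'$ are two zeros. Exchanging them if necessary, choose $i$ with $z_i-z'_i=\norm{z-z'}$. Then $\cF(z)_i\ge\cF(z')_i$ and $f_i(z_i)>f_i(z'_i)$, a contradiction.
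\end{proof}

\begin{lemma}\label{lem:drift}
For every accretive $\cF'$ and all $\mu,\mu'\ge0$,
\[
\norm{z[\cF',\psi_\mu]-z[\cF',\psi_{\mu'}]}\le W|\mu-\mu'|.
\]
In particular, since $\psi_0=\phi$, we have $\norm{z[\cF',\psi_\mu]-z[\cF',\phi]}\le W\mu$.
\end{lemma}

\begin{proof}
Let $\delta=W|\mu-\mu'|$. Since $|j+o_i|\le W$ and $\phi_i$ is increasing, a termwise comparison gives $\psi_{\mu'}(x-\delta\one)\le\psi_\mu(x)\le\psi_{\mu'}(x+\delta\one)$ for all $x$. At $x=z[\cF',\psi_\mu]$ the middle term equals $-\cF'(x)$. So $x$ is a $\delta$-solution of $(\cF',\psi_{\mu'})$, and Lemma~\ref{lem:compare} applies.
\end{proof}

\subsection{Chords Have Small Horizontal Error}

Fix a coordinate $i$ and a scale $\mu>0$. Write $\psi=\psi_{\mu,i}$ and $\Delta(y):=\psi(y+\mu)-\psi(y)$.

\begin{lemma}\label{lem:ratio}
For all $y\in\RR$, we have $\Delta(y\pm\mu)\le(1+2\theta)\Delta(y)$.
\end{lemma}

\begin{proof}
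Let
\begin{equation}\label{eq:d}
d_j:=\phi_i\big(y+(j+o_i+1)\mu\big)-\phi_i\big(y+(j+o_i)\mu\big)\in[\lambda\mu,\Lambda\mu].
\end{equation}
Then $\Delta(y)=\sum_{|j|\le m}w_jd_j\ge\lambda\mu$ and $\Delta(y\pm\mu)=\sum_{|j|\le m}w_jd_{j\pm1}$. Neighboring weights differ by a factor $1+\theta$, so the terms with $|j\pm1|\le m$ contribute at most $(1+\theta)\Delta(y)$. The one remaining term is at most $w_m\Lambda\mu$. Since $\ln(1+\theta)\ge1/251$, we have $w_m\le(1+\theta)^{-m}\le\theta\lambda/\Lambda$. That term is therefore at most $\theta\Delta(y)$.
\end{proof}

\begin{lemma}\label{lem:chord}
Let $\ell$ be the affine function that agrees with $\psi$ at $v$ and $v+\mu$. Then
\begin{align}
\psi(y-2\mu)&\le\ell(y)\le\psi(y+2\mu)&&\text{if }|y-v|\le8\mu,\label{eq:chord1}\\
\ell(y-2\mu)&\le\psi(y)\le\ell(y+2\mu)&&\text{if }|y-v|\le6\mu.\label{eq:chord2}
\end{align}
\end{lemma}

\begin{proof}
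We have $(1+2\theta)^{10}<1.1$. By Lemma~\ref{lem:ratio}, $|\Delta(v+j\mu)-\Delta(v)|\le\Delta(v)/10$ for all integers $|j|\le10$. Summing at most ten increments gives
\[
|\psi(v+j\mu)-\psi(v)-j\Delta(v)|\le\Delta(v)\qquad\text{for all integers }|j|\le10.
\]
Write $y=v+\alpha\mu$ with $|\alpha|\le8$, so that $\ell(y)=\psi(v)+\alpha\Delta(v)$. With $j=\lfloor\alpha\rfloor+2$,
\[
\psi(y+2\mu)\ge\psi(v+j\mu)\ge\psi(v)+(j-1)\Delta(v)\ge\ell(y).
\]
The other half of \eqref{eq:chord1} follows in the same way with $j=\lceil\alpha\rceil-2$. Applying \eqref{eq:chord1} at $y-2\mu$ and at $y+2\mu$ gives \eqref{eq:chord2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The bounds on $T$ and $\mu_t$ follow from their definitions. Let $z^{(t)}:=z[\cF,\psi_{\mu_t}]$. We show by induction that
\begin{equation}\label{eq:inv}
\norm{v^{(t)}-z^{(t)}}\le5\mu_t.
\end{equation}
Line~\ref{line:offset} says that $\psi_R(0)\le-\cF(0)\le\psi_R(R\one)$. So $0$ is an $R$-solution of $(\cF,\psi_R)$, which proves the case $t=0$.

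Assume \eqref{eq:inv} for $t$. By \eqref{eq:chord2}, $z^{(t)}$ is a $2\mu_t$-solution of $(\cF,\ell_t)$. Hence $\norm{z[\cF,\ell_t]-z^{(t)}}\le2\mu_t$, and so $\norm{v^{(t+1)}-z^{(t)}}\le3\mu_t$. By Lemma~\ref{lem:drift},
\[
\norm{z^{(t+1)}-z^{(t)}}\le W(\mu_t-\mu_{t+1})=\mu_{t+1}.
\]
Since $3\mu_t\le4\mu_{t+1}$, this proves \eqref{eq:inv} for $t+1$.

Combining \eqref{eq:inv} with Lemma~\ref{lem:drift} gives $\norm{v^{(t)}-z[\cF,\phi]}\le(W+5)\mu_t$. This proves item 1. It also proves item 3, because $\norm{z[\cF,\phi]}\le R$.

For item 2, let $x=z[\cF',\ell_T]$. Then $\norm{x-v^{(T)}}\le\mu_T+2\mu_T+5\mu_T=8\mu_T$. By \eqref{eq:chord1}, $x$ is a $2\mu_T$-solution of $(\cF',\psi_{\mu_T})$. Lemmas~\ref{lem:compare} and~\ref{lem:drift} now give $\norm{v^{(T)}-z[\cF',\phi]}\le(8+2+W)\mu_T\le\xi$.
\end{proof}

\subsection{Applying the Algorithm to Games}

Let $\cU\supseteq\cS_{\min}$ be the set of timing states, and let $\cV:=\cS\setminus\cU$. After adding the two absorbing states, which are timing states, we may assume that the rows at states of $\cV$ have mass one. Set
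\[
\xi:=\epsilon/8,\qquad\eta:=\xi/(2\beta),\qquad R:=\beta,\qquad\lambda:=1-\gamma,\qquad\Lambda:=1/\eta.
\]
For $s\in\cU$, define
\[
\rho(s,a):=\frac{\gamma\,c(s,a)}{\tau(s,a)},\qquad
\bar\rho(s,a):=\max\{\rho(s,a),\eta\},\qquad
\phi_{s,a}(y):=\frac{y-b(s,a)}{\bar\rho(s,a)}.
\]
Note that $\eta\le\bar\rho(s,a)\le\gamma\beta$. We run Algorithm~\ref{alg} with
\[
\cF(x)_s:=\begin{cases}x(s)-p_s^\top x&s\in\cU,\\ \gamma x(s)-\max_aQ_x(s,a)&s\in\cV,\end{cases}
\qquad
\phi_s(y):=\begin{cases}\max_a\phi_{s,a}(y)&s\in\cS_{\min},\\ \min_a\phi_{s,a}(y)&s\in\cU\cap\cS_{\max},\\ (1-\gamma)y&s\in\cV.\end{cases}
\]

We check the hypotheses. The maps $x\mapsto p_s^\top x$ and $x\mapsto\max_aQ_x(s,a)$ are Lipschitz with constants $1$ and $\gamma$, so $\cF$ is accretive. The difference quotients of $\phi_s$ lie in $[\lambda,\Lambda]$, and for $s\in\cU$ they are at least $(1-\gamma)/\gamma$. Finally, $0$ is a $\beta$-solution. Indeed, on $\cU$ we have $\cF(0)_s=0$ and $\phi_s(0)\le0\le\phi_s(\beta)$, while on $\cV$ we have $-\cF(0)_s\in[0,1]=[\phi_s(0),\phi_s(\beta)]$.

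The connection with the game is the following identity, obtained by substituting \eqref{eq:timing} into $Q_x$:
\begin{equation}\label{eq:adv}
Q_x(s,a)-x(s)=\tau(s,a)\big[\,b(s,a)-\rho(s,a)\cF(x)_s-x(s)\,\big]\qquad(s\in\cU).
\end{equation}

\subsubsection{The Oracle Calls Are MDPs}

\begin{lemma}\label{lem:mdp}
For each $t\le T$, the vector $z[\cF,\ell_t]$ is the value of an MDP with the transitions described in Theorem~\ref{thm:reduction} and with exit payoffs in $[-8W\beta,8W\beta]$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_t$. For $s\in\cV$, symmetry of the weights gives $\ell_{t,s}(y)=(1-\gamma)(y+o_s\mu)$. The $s$-th equation of $\cF(x)+\ell_t(x)=0$ is then
\[
x(s)=\max_aQ_x(s,a)-(1-\gamma)o_s\mu.
\]
This is the Bellman equation with exit payoffs $b(s,a)-o_s\mu$, which lie in the stated range.

For $s\in\cU$, write $v=v^{(t)}(s)$ and $\psi=\psi_{\mu,s}$. Then $\ell_{t,s}(y)=D(y-\hat b)$, where $D=\Delta(v)/\mu$ and $\hat b=v-\psi(v)/D$. The $s$-th equation is
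\[
x(s)=\frac{D}{1+D}\,\hat b+\frac1{1+D}\,p_s^\top x.
\]
This is the Bellman equation for one action with row $p_s/(\gamma(1+D))$ and exit payoff $\hat b$. The row has mass at most one because $D\ge(1-\gamma)/\gamma$.

It remains to bound $\hat b$. By item 3 of Proposition~\ref{prop:main}, the points $y_j:=v+(j+o_s)\mu$ with $|j|\le m$ satisfy $|y_j|\le(2W+6)\beta$. Let $\phi_{s,a}$ be a line that is active at $y_j$. Since $\phi_s$ is convex or concave, the slope of this line is at most $(d_j+d_{j-1})/\mu$, with $d_j$ as in \eqref{eq:d} for $y=v$. Its root lies in $[0,\beta]$. Therefore
\[
|\phi_s(y_j)|\le(2W+7)\beta\,(d_j+d_{j-1})/\mu.
\]
Averaging over $j$ and using Lemma~\ref{lem:ratio}, we obtain
\[
|\psi(v)|\le(2W+7)\beta\,\big(\Delta(v)+\Delta(v-\mu)\big)/\mu\le3(2W+7)\beta D.
\]
Hence $|\hat b|\le(7W+27)\beta\le8W\beta$.
\end{proof}

Applying an increasing affine map to all exit payoffs applies the same map to the value of every strategy. The map $b\mapsto(b+8W\beta)/(16W)$ brings the payoffs into $[0,\beta]$. Thus call $t$ can be answered by solving an MDP in our model to accuracy $\mu_t/(16W)$.

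\subsubsection{Extracting the Strategies}

Let $v=v^{(T)}$. Let $\pi$ be the policy on $\cV$ returned in call $T$; it is $\mu_T$-optimal for the MDP of Lemma~\ref{lem:mdp}. Define $\sigma=(\pi_{\min},\pi_{\max})$ by
\[
\sigma(s):=\begin{cases}
\arg\max_a\phi_{s,a}(v(s)+\xi)&s\in\cS_{\min},\\
\arg\min_a\phi_{s,a}(v(s)-\xi)&s\in\cU\cap\cS_{\max},\\
\pi(s)&s\in\cV.
\end{cases}
\]

\begin{lemma}\label{lem:strategy}
We have $v-4\xi\one\le v^{\pi_{\max}}\le v^{\pi_{\min}}\le v+4\xi\one$.
\end{lemma}

\begin{proof}
Let $z=z[\cF,\phi]$, so that $\norm{z-v}\le\xi$ and $\norm z\le\beta$. We claim that
\begin{equation}\label{eq:line}
\phi_{s,a}(z(s)+2\xi)\ge\phi_s(z(s))=-\cF(z)_s
\end{equation}
whenever $s\in\cU$ and $a$ is either an action of the max-player or the action $\pi_{\min}(s)$. For the max-player this holds because $\phi_{s,a}\ge\phi_s$. For $a=\pi_{\min}(s)$ we have
\[
\phi_{s,a}(z(s)+2\xi)\ge\phi_{s,a}(v(s)+\xi)=\phi_s(v(s)+\xi)\ge\phi_s(z(s)).
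\]
Inequality \eqref{eq:line} says that $b(s,a)-\bar\rho(s,a)\cF(z)_s\le z(s)+2\xi$. Since $|\cF(z)_s|\le2\beta$, replacing $\bar\rho$ by $\rho$ changes the left side by at most $2\beta\eta=\xi$.

Let $x=z+3\xi\one$. On $\cU$ we have $\cF(x)_s=\cF(z)_s$, so \eqref{eq:adv} gives $Q_x(s,a)\le x(s)$ for all the actions above. On $\cV$ we have $\max_aQ_z(s,a)=z(s)$, and hence $\max_aQ_x(s,a)\le x(s)$. By Fact~\ref{fact:super}, $v^{\pi_{\min}}\le x\le v+4\xi\one$.

For the lower bound, let $\cF'$ be obtained from $\cF$ by replacing the maximum at each $s\in\cV$ with the action $\pi(s)$. This map is accretive, and $0$ is a $\beta$-solution of $(\cF',\phi)$. The vector $z[\cF',\ell_T]$ is the value of $\pi$ in the last MDP, so item 2 of Proposition~\ref{prop:main} applies. Thus $z'=z[\cF',\phi]$ satisfies $\norm{z'-v}\le\xi$ and $\norm{z'}\le\beta$. As above,
\[
\phi_{s,a}(z'(s)-2\xi)\le\phi_s(z'(s))=-\cF(z')_s
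\]
for $s\in\cU$, whenever $a$ is an action of the min-player or the action $\pi_{\max}(s)$. On $\cV$ we have $Q_{z'}(s,\pi(s))=z'(s)$. So $x'=z'-3\xi\one$ satisfies $Q_{x'}(s,a)\ge x'(s)$ for all these actions. Fact~\ref{fact:super} gives $v^{\pi_{\max}}\ge x'\ge v-4\xi\one$.
\end{proof}

\subsubsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
By Lemma~\ref{lem:strategy}, $\sigma$ is $\epsilon$-optimal and $\norm{v-v^*}\le\epsilon/2$. Since $\Lambda/\lambda=16\beta^2/\epsilon$, we have $W=O(L)$. So there are $O(L^2)$ calls, each with accuracy $\mu_t/(16W)=\Omega(\epsilon/L^2)$. An iteration evaluates each $\phi_s$ at $O(L)$ points, which costs $O(|\cS||\cA|L)$ operations. Finding the offsets costs $O(|\cS||\cA|L^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:samples}]
In a timing game, each MDP has one action per state. Its value solves a system $(I-B)x=y$ with $B\ge0$, $\norm B\le\gamma$ and $\nnz(B)=O(N)$. Fact~\ref{fact:solver} with $K=\beta$ and a union bound prove the theorem.

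For the corollary, bring each MDP to the usual form. One transition can then be simulated with at most one sample from $p_s$. Draw fresh samples for every call, so that they are independent of the MDP being evaluated. By Fact~\ref{fact:eval}, $\otilde(\beta^3\epsilon^{-2})$ samples per state suffice for each call. The empirical system has $O(Z)$ nonzero entries, and Fact~\ref{fact:solver} solves it in time $\otilde(Z)$.
\end{proof}

\subsection{General Games}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
It suffices to find $x$ with $\norm{\cT[x]-x}\le\epsilon/(2\beta)$. Indeed, Fact~\ref{fact:super} applied to $x\pm(\epsilon/2)\one$ then shows that the greedy strategy for $x$ is $\epsilon$-optimal. This condition can be tested in time $O(N)$, and it holds when $\norm{x-v^*}\le\epsilon/(4\beta)$.

For $x\in[0,\beta]^{\cS}$, let $\cG_x$ be the game with transitions $P-J$ and rewards $r+\gamma Jx$, and let $\Phi(x)$ be its value. Then $\Phi(v^*)=v^*$. The exit payoffs of $\cG_x$ lie in $[0,\beta]$, and every state in $\cU$ is a timing state. So we can evaluate $\Phi$ to accuracy $\zeta:=\epsilon/(8\beta^3)$ by Theorem~\ref{thm:reduction}, or by Theorem~\ref{thm:main} if $\cU=\cS$. We give two methods, which can be interleaved.

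\emph{The bound in terms of $\kappa$.} Let $\nu$ be the solution of
\[
\nu(s)=\max_a\big[\gamma|J(\cdot|s,a)|+\gamma P(\cdot|s,a)^\top\nu\big],
\]
so that $0\le\nu\le\kappa\one$. Suppose $|x-v^*|\le E(\nu+\one)$ for a scalar $E$. Evaluated at $v^*+E\nu$, the action values of $\cG_x$ are at most
\[
Q_{v^*}+\gamma E\big[J(\nu+\one)+(P-J)\nu\big],
\]
and entry $(s,a)$ of this vector is at most $Q_{v^*}(s,a)+E\nu(s)$. Fact~\ref{fact:super} and its mirror image give
\[
|\Phi(x)-v^*|\le E\nu\le\tfrac{\kappa}{1+\kappa}\,E\,(\nu+\one).
\]
Start from $x=0$, apply the approximate $\Phi$ repeatedly, and clip to $[0,\beta]$ each time. After $i$ rounds, we may take $E=\beta e^{-i/(1+\kappa)}+(1+\kappa)\zeta$. Since $1+\kappa\le\beta$, the error $(1+\kappa)E$ falls below $\epsilon/(4\beta)$ after $O((1+\kappa)L)$ rounds.

\emph{The bound in terms of $k$.} Let $C$ be the set of the $k$ states that receive mass from $J$. Then $\Phi(x)$ depends only on $x|_C$, and it is $\gamma$-Lipschitz by Fact~\ref{fact:super}. Apply Fact~\ref{fact:contraction} to the map $g:x|_C\mapsto\Phi(x)|_C$ on $[0,\beta]^C$.

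To answer a query, compute a $\zeta$-accurate value of $g$. Project each coordinate onto the subinterval of $[0,\beta]$ allowed by the earlier answers and the Lipschitz condition. This interval is nonempty by the triangle inequality. It is within $\zeta$ of the true value because, inductively, the earlier answers are $\zeta$-accurate. So the projected answer is also $\zeta$-accurate.

Treat the output point as one more query. All the answers extend coordinatewise to a $\gamma$-contraction of the cube, so the guarantee of Fact~\ref{fact:contraction} applies to them. We obtain $x$ with $\norm{g(x)-x}\le2\zeta$, and hence $\norm{x-v^*|_C}\le2\beta\zeta$. One further evaluation of $\Phi$ estimates $v^*$ with error at most $3\beta\zeta\le\epsilon/(4\beta)$.
\end{proof}

\subsection{Linear Complementarity}

\begin{proof}[Proof of Theorem~\ref{thm:lcp}]
Use Fact~\ref{fact:solver} to find $d$ with $\norm{\langle M\rangle d-\one}\le1/2$. Since $\langle M\rangle^{-1}\ge I$ entrywise, every $d_i$ lies in $[1/2,3K/2]$. Set
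\[
\lambda:=\frac1{3K},\qquad B:=\diag(d)^{-1}(I-M)\diag(d),\qquad q':=\diag(d)^{-1}q.
\]
Row $i$ of $|B|$ sums to $1-(\langle M\rangle d)_i/d_i\le1-\lambda$, and $\norm{q'}\le2$.

Positive diagonal scaling preserves the complementarity conditions. In the variables $y=\diag(d)^{-1}x$, the LCP therefore reads $y=\clip(By-q')$, where $\clip$ now refers to the rescaled box. The right side is a contraction. So there is a unique solution $y^*$, and $\norm{y^*}\le R:=2/\lambda$.

Let $\eta:=\epsilon/(9KR)$, and define
\[
\cF(y):=(1-\lambda)y-By+q',\qquad\phi(y):=\lambda y+\frac{y-\clip(y)}{\eta}.
\]
Then $\cF$ is accretive, the difference quotients of $\phi$ lie in $[\lambda,\lambda+1/\eta]$, and $0$ is an $R$-solution.

Let $g:=y^*-By^*+q'$, so that $\norm g\le3R$ and $-\cF(y^*)=\phi(y^*)-g$. If $g_i>0$, then $y^*_i$ is at its lower bound, and
\[
\phi_i(y^*_i-\eta g_i)\le\phi_i(y_i^*)-g_i\le\phi_i(y^*_i).
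\]
The case $g_i<0$ is symmetric. Thus $y^*$ is a $3R\eta$-solution of $(\cF,\phi)$, and $3R\eta=\epsilon/(3K)$.

Run Algorithm~\ref{alg} with $\xi=\epsilon/(3K)$. By Lemma~\ref{lem:compare} and Proposition~\ref{prop:main}, its output is within $2\epsilon/(3K)$ of $y^*$. Multiplying by $\diag(d)$ gives a vector within $\epsilon$ of $x^*$. Here $W=O(\log(2K/\epsilon))$, so there are $O(\log^2(2K/\epsilon))$ oracle calls.

Each call is a linear system with matrix
\[
I-B+E=\diag(d)^{-1}(M+E)\diag(d),
\]
where $E\ge0$ is the diagonal matrix of chord slopes minus $\lambda$. Dividing row $i$ by $1+E_{ii}$ gives a matrix $I-B'$ with $\norm{B'}\le1-\lambda$. The right-hand side is bounded by $\poly(K/\epsilon)$, by item 3 of Proposition~\ref{prop:main}. So Fact~\ref{fact:solver} answers each call in time $\otilde(\nnz(M))$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ajss} A.~Ahmadinejad, A.~Jambulapati, A.~Saberi and A.~Sidford. Perron--Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. SODA, 2019. arXiv:1810.02348.

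\bibitem{alow} Z.~Allen-Zhu, Y.~Li, R.~Oliveira and A.~Wigderson. Much faster algorithms for matrix scaling. FOCS, 2017.

\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.

\bibitem{vdb} J.~van den Brand, Y.~T.~Lee, Y.~P.~Liu, T.~Saranurak, A.~Sidford, Z.~Song and D.~Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC, 2021.

\bibitem{bx} J.~Burke and S.~Xu. Complexity of a noninterior path-following method for the linear complementarity problem. \emph{Journal of Optimization Theory and Applications}, 112, 2002.

\bibitem{chandra} R.~Chandrasekaran. A special case of the complementary pivot problem. \emph{Opsearch}, 7, 1970.

\bibitem{cm} C.~Chen and O.~L.~Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. \emph{Computational Optimization and Applications}, 5, 1996.

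\bibitem{cpw} L.~Chen, R.~Peng and D.~Wang. $\ell_2$-norm flow diffusion in near-linear time. FOCS, 2021.

\bibitem{ckk} M.~B.~Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B.~Rao and A.~Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS, 2018.

\bibitem{cmtv} M.~B.~Cohen, A.~Madry, D.~Tsipras and A.~Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.

\bibitem{dynkin} E.~B.~Dynkin. Game variant of a problem on optimal stopping. \emph{Soviet Mathematics Doklady}, 10, 1969.

\bibitem{fearnley} J.~Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

\bibitem{hmz} T.~D.~Hansen, P.~B.~Miltersen and U.~Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. \emph{Journal of the ACM}, 60, 2013.

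\bibitem{jksw} Y.~Jin, I.~Karmarkar, A.~Sidford and J.~Wang. Truncated variance reduced value iteration. NeurIPS, 2024.

\bibitem{jksw2} Y.~Jin, I.~Karmarkar, A.~Sidford and J.~Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

\bibitem{kifer} Y.~Kifer. Game options. \emph{Finance and Stochastics}, 4, 2000.

\bibitem{li} G.~Li, Y.~Wei, Y.~Chi, Y.~Gu and Y.~Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. NeurIPS, 2020.

\bibitem{mvv} H.~Ma, L.~A.~V\'egh and A.~Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

\bibitem{openai} OpenAI. Strongly polynomial linear programming. Manuscript, 2026.

\bibitem{pc} J.-S.~Pang and R.~Chandrasekaran. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. \emph{Mathematical Programming Study}, 25, 1985.

\bibitem{ps} R.~Peng and D.~A.~Spielman. An efficient parallel solver for SDD linear systems. STOC, 2014.

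\bibitem{shapley} L.~S.~Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39, 1953.

\bibitem{swyy} A.~Sidford, M.~Wang, L.~F.~Yang and Y.~Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. AISTATS, 2020. arXiv:1908.11071.

\bibitem{vladu} A.~Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. STOC, 2025.

\end{thebibliography}

\end{document}
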